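\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Beating the Decomposition Bound in Online Matrix Prediction\\ Requires Nearly Maximal Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazan, Kale and Shalev-Shwartz showed that a $(\beta,\tau)$-decomposable class of $n\times n$ matrices can be predicted with regret $O(\sqrt{\beta\tau T\log n})$. This gives $O(\sqrt{nT\log n})$ for online max-cut and $O(\sqrt{nT\log^3 n})$ for online gambling, and they asked whether the extra logarithms can be removed. Later algorithms removed some of them. We prove that any such improvement needs nearly as much memory as storing the data. Fix $\zeta\in(0,1)$ and let $T\ge n^{1+\zeta}$. Then every learner with at most $\min\{T,n^2\}/n^{\zeta}$ bits of memory has regret $\Omega(\sqrt{nT\log n})$ for max-cut and $\Omega(\sqrt{nT\log^3 n})$ for gambling. The decomposition bound is matched in the same way for every class generated by a small pattern matrix whose max-norm exceeds an absolute constant. For max-cut with $T\ge n^2$, the optimal regret $O(\sqrt{nT})$ requires $\Omega(n^2)$ bits. These bounds are unconditional. They hold for randomized learners with unlimited running time, on sequences that are fixed in advance.
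\end{abstract}

\section{Introduction}

In online matrix prediction, a learner is shown a position $(i_t,j_t)\in[n]\times[n]$, answers with $\hat y_t\in[-1,1]$, sees a label $y_t\in\{-1,1\}$, and pays $\frac12|\hat y_t-y_t|$. Its performance over $T$ rounds is compared with that of the best matrix in a class $\mW\subseteq[-1,1]^{n\times n}$. Because the loss equals $\frac12(1-\hat y_ty_t)$, the difference is
\[
\text{Regret}\ =\ \frac12\max_{W\in\mW}\sum_{t=1}^T y_t\,\big(W(i_t,j_t)-\hat y_t\big).
\]

\citet{HKS} call a class $(\beta,\tau)$-decomposable if each member, after symmetrization, is a difference of two positive semidefinite matrices with diagonal entries at most $\beta$ and total trace at most $\tau$. They proved that matrix multiplicative weights has regret $O(\sqrt{\beta\tau T\log n})$ on every such class. We refer to this as the \emph{decomposition bound}. For cuts and for permutations it exceeds the minimax regret by logarithmic factors, and closing that gap is the question left open in their paper.

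The gap has two sources. One is the factor $\log n$ in the general bound. The other is the decomposition itself, which for permutations forces $\beta\tau=\Omega(n\log^2n)$. We show that a learner has to pay for both unless its memory is almost as large as $\min\{T,n^2\}$. With $O(\min\{T,n^2\}\log(nT))$ bits, a learner can store the sum of the labels at every position. That is enough to run exponential weights over $\mW$, so our results cover nearly the whole range in which memory is a constraint.

There are three applications. In this list $\zeta\in(0,1)$ is fixed, $T\ge n^{1+\zeta}$, and \emph{small memory} means at most $\min\{T,n^2\}/n^\zeta$ bits.
\begin{enumerate}
\item \textbf{Online max-cut.} The decomposition bound is $O(\sqrt{nT\log n})$. \citet{Christiano} improved it to the optimal $O(\sqrt{nT})$ with a log-determinant regularizer. We show that small memory forces regret $\Omega(\sqrt{nT\log n})$. For $T\ge n^2$, regret $O(\sqrt{nT})$ needs $\Omega(n^2)$ bits, although a cut is described by $n$ bits.

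\item \textbf{Online gambling.} The decomposition bound is $O(\sqrt{nT\log^3n})$. \citet{MHT} removed one logarithm from under the root, and the minimax regret is $\Theta(\sqrt{nT\log n})$ \citep{KNS,HKS}. We show that small memory forces regret $\Omega(\sqrt{nT\log^3n})$, so all three logarithms are needed.

\item \textbf{Latent types.} Fix a $q\times q$ matrix $M$. A comparator assigns one of $q$ types to each row and column and predicts the corresponding entry of $M$. The decomposition bound is $O(\|M\|_{\max}\sqrt{nT\log n})$, where $\|\cdot\|_{\max}$ is the max-norm, while exponential weights achieves $O(\sqrt{nT\log q})$. For small memory we match the decomposition bound, for every $M$ with $\|M\|_{\max}\ge8$ and $q$ up to a small power of $n$. The cost of small memory can therefore be a power of $n$. \citet{ACLR} showed that a polynomial dependence on $q$ is necessary in the related local learning problem. Their bound concerns polynomial-time learners and assumes that planted problems are hard.
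\end{enumerate}

The trade-off between memory and regret has been studied for unstructured experts by \citet{SWXZ}, \citet{PZ} and \citet{PR}. The last of these papers asks what happens for structured sets of experts. Their hard instances choose a separate loss for each expert, which cannot be done for cuts or permutations. Trade-offs between memory and sample size are known for parities \citep{Raz}, sparse planted structures \citep{DS,GHPS} and tensor problems \citep{DH}. A planted cut is different, since it is dense and the power method finds it in little space. All that can be lost is the logarithmic number of iterations, so a lower bound must be accurate up to constant factors.

The closest results we know concern restricted kinds of access to a spiked matrix. \citet{SER} proved that logarithmically many matrix--vector products are needed to find the spike. \citet{KW} proved that $\Omega(\log(n^2/k)/\log\log n)$ rounds of $k$ linear measurements are needed. Our main technical result, Theorem~\ref{thm:info}, is a bound of this type for algorithms that may keep an arbitrary function of the data. It also allows a signal of growing rank with no loss in the constant, which is what the gambling bound requires.

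\section{Problem statements and main results}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_\star$. Logarithms are natural, and mutual information is measured in nats.

\begin{Def}[$S$-bit learner]
An $S$-bit learner holds one of at most $2^S$ states between rounds. Its prediction is an arbitrary function of $t$, the state and $(i_t,j_t)$. Its next state is an arbitrary function of these and $y_t$. Both functions may also depend on a random string of unlimited length, which is not counted as memory.
\end{Def}

Our bounds depend on the memory through the \emph{compression ratio}
\[
\Lambda\ =\ \frac{\min\{T,n^2\}}{\max\{S,n\}} .
\]
In the small-memory regime of the introduction, $\Lambda\ge n^\zeta$.

\begin{Def}[Pattern and strength]
A class $\mW\subseteq[-1,1]^{n\times n}$ \emph{contains the pattern} $M\in[-1,1]^{q\times q}$ if, for all maps $\sigma,\sigma':[n]\to[q]$, the matrix with entries $M(\sigma(i),\sigma'(j))$ lies in $\mW$. The \emph{strength} of $M$ is
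\[
\alpha(M)=\frac1q\,\|\Pi M\Pi\|_\star,\qquad\text{where }\ \Pi=I-\tfrac1q\mathbf 1\mathbf 1^\top .
\]
\end{Def}

\begin{Thm}\label{thm:main}
There are absolute constants $c,\Lambda_0>0$ with the following property. Suppose that $\mW$ contains a $q\times q$ pattern $M$ with $\alpha(M)\ge1$, and that $\Lambda\ge\max\{\Lambda_0,q^{200}\}$. Then for every $S$-bit learner there is a fixed sequence $(i_t,j_t,y_t)_{t\le T}$ on which
\[
\E[\mathrm{Regret}]\ \ge\ c\,\alpha(M)\sqrt{nT\log\Lambda}.
\]
The positions $(i_t,j_t)$ depend only on $n$, $T$ and $S$, so the learner may know them in advance.
\end{Thm}

We have not tried to reduce the exponent $200$. In the corollaries below, $\Lambda$ is assumed to exceed a large absolute constant. The lemmas used to derive them are proved in Section~\ref{sec:patterns}.

\subsection{Online max-cut}

The comparators are the matrices $-xx^\top$ with $x\in\{-1,1\}^n$. Choose two disjoint sets of $\lfloor n/2\rfloor$ vertices, and call the submatrix with rows in one set and columns in the other the \emph{bipartite block}. Restricting the game to this block changes $n$ and $\Lambda$ by constant factors.

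\begin{Lem}\label{lem:cut}
On the bipartite block, the class of cuts contains a $2\times2$ pattern of strength $1$.
\end{Lem}

\begin{Cor}\label{cor:cut}
Every $S$-bit learner for online max-cut has expected regret $\Omega(\sqrt{nT\log\Lambda})$ on some fixed sequence. In particular, if $T\ge n^2$, then regret $O(\sqrt{nT})$ requires $S=\Omega(n^2)$.
\end{Cor}

\subsection{Online gambling}

The comparators are the orderings of $n$ teams. An ordering predicts $1$ at $(i,j)$ if $i$ precedes $j$, and $-1$ if $j$ precedes $i$. The map $y\mapsto(1+y)/2$ turns this into the $\{0,1\}$ formulation of \citet{HKS} and preserves all losses.

\begin{Lem}\label{lem:gamble}
For all sufficiently large $q$, the class of orderings contains, on the bipartite block, a $q\times q$ pattern of strength $\Omega(\log q)$.
\end{Lem}

Taking $q$ as large as Theorem~\ref{thm:main} allows gives the following.

\begin{Cor}\label{cor:gamble}
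Every $S$-bit learner for online gambling has expected regret $\Omega(\sqrt{nT\log^3\Lambda})$ on some fixed sequence.
\end{Cor}

\subsection{Latent types}

Let $\mW_M$ be the smallest class that contains the pattern $M\in[-1,1]^{q\times q}$. The max-norm $\|M\|_{\max}$ is the minimum, over factorizations $M=AB^\top$, of the largest row norm of $A$ times the largest row norm of $B$. Repeating rows and columns does not increase it. By the relation between max-norm and decomposability in \citet{HKS}, the class $\mW_M$ is $(\beta,\tau)$-decomposable with $\beta=O(\|M\|_{\max})$ and $\tau=O(n\|M\|_{\max})$.

\begin{Lem}\label{lem:latent}
The class $\mW_M$ contains a $2q\times2q$ pattern of strength at least $\frac12\|M\|_{\max}-2$.
\end{Lem}

\begin{Cor}\label{cor:latent}
If $\|M\|_{\max}\ge8$ and $\Lambda\ge(2q)^{200}$, then every $S$-bit learner for $\mW_M$ has expected regret $\Omega(\|M\|_{\max}\sqrt{nT\log\Lambda})$ on some fixed sequence.
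\end{Cor}

A Hadamard matrix has max-norm $\sqrt q$. For the largest admissible one, the lower bound exceeds the regret of exponential weights by a factor $\Lambda^{\Omega(1)}$.

\section{The lower bound for online matrix prediction}

We first study an estimation problem with Gaussian observations. We then reduce it to online matrix prediction and obtain Theorem~\ref{thm:main}.

\subsection{The sequential estimation problem}\label{sec:est}

Let $p$ be an integer larger than a suitable absolute constant, and set
\begin{equation}\label{eq:params}
2\le q\le p,\qquad d\ge p^{140},\qquad \lambda=p^{-13},\qquad \eps=\frac{\lambda}{\sqrt d},\qquad
K=\Big\lfloor\frac{\log p}{96\lambda^2}\Big\rfloor\le p^{27}.
\end{equation}
All constants hidden in $O(\cdot)$ in this section are absolute.

Encode a type $a\in[q]$ by the vector $\phi_a=\sqrt q\,\Pi e_a$. These vectors sum to zero and have squared norm $q-1$. The hidden matrix $X\in\R^{2d\times q}$ has independent rows, each uniform on $\{\phi_1,\dots,\phi_q\}$. Its upper and lower halves are $U,V\in\R^{d\times q}$. For a fixed orthogonal $q\times q$ matrix $H$, the observations are
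\[
A_k=\eps\,UHV^\top+Z_k,\qquad k=1,\dots,K,
\]
where the $Z_k$ are independent standard Gaussian matrices. An algorithm has a finite set of states and starts from a fixed state $s_0$. In epoch $k$ it draws $s_k$ from a distribution $f_k(\cdot\mid s_{k-1},A_k)$.

\begin{Thm}\label{thm:info}
If $\ \sum_{k=1}^K I(A_k;s_k\mid s_{k-1},X)\le d^2p^{-140}$, then $I(X;s_1,\dots,s_K)=O(d\,p^{-4})$.
\end{Thm}

The hypothesis holds for every algorithm with at most $d^2p^{-167}$ bits of state. For $q=2$ and $H=I$, the signal is a rank-one sign matrix multiplied by $\eps$. The top singular vectors of $\sum_kA_k$ recover most of it once the total signal-to-noise ratio $\lambda^2K$ is a large constant. The theorem says that an algorithm with less memory still knows almost nothing when this ratio is of order $\log p$.

The proof compares the algorithm with a simple source of information. A \emph{look of strength $\delta$} is a matrix $\sqrt\delta X+G$, where $G$ is fresh standard Gaussian noise. Several looks give the same posterior on $X$ as a single look whose strength is the sum of theirs, and under this posterior the rows are independent.

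In each epoch we split the signal around the posterior mean of $X$. The parts that are linear in $U$ or in $V$ can be simulated from a look, and this multiplies the total strength of the looks by $1+O(\lambda^2)$. This step is in the spirit of the state-evolution lower bounds for first-order methods of \citet{CMW}. The remaining part is the product of the two fluctuations. We show that it contributes almost no information, using the next lemma. Write $\gamma_\theta$ for the law $N(\theta,I)$.

\begin{Lem}[Linearization]\label{lem:linear}
Let $\mG\subset\R^D$ be compact and convex, let $f:\R^D\to[0,1]$ be measurable and vanish outside $\mG$, and let $L>0$ and $0<\eta\le1$. Then $f=r+g_1+\dots+g_\ell$ for nonnegative functions with $\int r\,d\gamma_0\le e^{-L}$ and the following property. Each $g_j$ has a vector $\xi_j\in\mG$ with $\|\xi_j\|^2\le8L/\eta$ such that
\[
\frac{\int g_j\,d\gamma_\theta}{\int g_j\,d\gamma_0}\ \le\ \exp\Big(\ip{\theta}{\xi_j}+\frac\eta2\|\theta\|^2\Big)\qquad\text{for all }\theta\in\R^D .
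\]
\end{Lem}

Splitting a measure into concentrated pieces is a familiar idea \citep{Austin,Eldan}. The greedy removal used below resembles the density-restoring partitions of \citet{GPW}.

\begin{proof}
Put $h(\theta)=\int f\,d\gamma_\theta\le1$. If $h(0)\le e^{-L}$, take $r=f$ and stop. Otherwise let $\theta_*$ maximize $h(\theta)e^{-\eta\|\theta\|^2/2}$.\footnote{The function is continuous and tends to zero at infinity. We take the lexicographically first maximizer, so that the construction is measurable in any parameters on which $f$ depends measurably.} Comparison with $\theta=0$ gives $\|\theta_*\|^2\le2L/\eta$. Let $r_0=\max_{x\in\mG}\|x\|$ and define
\[
g(x)=f(x)\exp\big(\ip{\theta_*}{x}-r_0\|\theta_*\|\big).
\]
Completing the square and using the maximality of $\theta_*$, we obtain
\[
\frac{\int g\,d\gamma_\theta}{\int g\,d\gamma_0}
=e^{\ip{\theta}{\theta_*}}\,\frac{h(\theta_*+\theta)}{h(\theta_*)}
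\le\exp\Big((1+\eta)\ip{\theta}{\theta_*}+\frac\eta2\|\theta\|^2\Big).
\]
This is the required inequality with $\xi=(1+\eta)\theta_*$, and $\|\xi\|^2\le8L/\eta$. The two sides are equal at $\theta=0$, so their gradients there are equal. Hence $\xi$ is the barycenter of the measure $g\,d\gamma_0$, which lies in $\mG$.

Finally, $e^{-2r_0\sqrt{2L/\eta}}f\le g\le f$. Replace $f$ by $f-g$ and repeat. Each step removes at least a fixed fraction of the mass, so the process stops after finitely many steps.
\end{proof}

We also need to know how much a weak look reveals. The following lemma is proved in Appendix~\ref{app:look}. Its constant $3$ does not depend on $q$.

\begin{Lem}\label{lem:look}
Let $\widehat X$ be the posterior mean of $X$ given one look of strength $\rho\le1/(3q)$. Then
$\Pr\big[\|\widehat X\|>3\sqrt{\rho d}\,\big]\le q^2/(\rho^2d)$.
\end{Lem}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
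Set
\[
b=d^2p^{-133},\quad \eta=p^{-15},\quad \rho_0=p^{-6},\quad \delta_k=48\lambda^2\rho_{k-1},\quad \rho_k=\rho_{k-1}+2\delta_k .
\]
Then $\rho_K\le\rho_0e^{96\lambda^2K}\le p^{-5}$. Let $\mG=\{A\in\R^{d\times d}:\|A\|\le4\sqrt d\}$.

\paragraph{Step 1: heavy transitions are rare.}
Let $w_k(s'\mid s,x)$ be the probability of moving from $s$ to $s'$ in epoch $k$ when $X=x$. Let $\bar w_k(s'\mid s)$ be its average over the $q^{2d}$ values of $x$. Call $(s,A,s')$ \emph{heavy} in epoch $k$ if $f_k(s'\mid s,A)>e^b\,\bar w_k(s'\mid s)$. If $(s_{k-1},A_k,s_k)$ is heavy, then
\[
\iota_k:=\log\frac{f_k(s_k\mid s_{k-1},A_k)}{w_k(s_k\mid s_{k-1},X)}\ >\ b-2d\log q\ \ge\ b/2 .
\]
The mean of $\iota_k$ is $I(A_k;s_k\mid s_{k-1},X)$. Its negative part has mean at most $1$, because $\E e^{-\iota_k}\le1$. By Markov's inequality,
\begin{equation}\label{eq:heavy}
\Pr[\text{some transition is heavy}]\le\frac{2(d^2p^{-140}+K)}{b}=O(p^{-7}).
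\end{equation}

\paragraph{Step 2: an enlarged transcript.}
We generate the run of the algorithm together with a growing transcript $\omega_0,\omega_1,\dots,\omega_K$. The transcript may \emph{halt}. After a halt it no longer changes, and the algorithm continues on fresh observations. Until then, $\omega_k$ determines $s_1,\dots,s_k$.

The initial transcript $\omega_0$ is a look of strength $\rho_0$. Write $\bar X_k=\E[X\mid\omega_k]$. In epoch $k$, let $\bar U,\bar V$ be the halves of $\bar X_{k-1}$ and proceed as follows.

\begin{enumerate}
\item[(a)] If $\|\bar X_{k-1}\|>4\sqrt{\rho_{k-1}d}$, halt.

\item[(b)] Append a look of strength $\delta_k$. From it, produce and append
\[
A^1=\sqrt3\,\eps\,UH\bar V^\top+Z^1,\qquad A^2=\sqrt3\,\eps\,\bar UHV^\top+Z^2,
\]
where $Z^1,Z^2$ are standard Gaussian matrices, independent of each other, of $X$ and of the earlier epochs.

To produce $A^1$, let $C=\sqrt{3/\delta_k}\,\eps H\bar V^\top$. By (a), $\|C\|^2\le48\lambda^2\rho_{k-1}/\delta_k=1$. If $O_U$ is the upper half of the look and $G'$ is a fresh standard Gaussian matrix, then $O_UC+G'(I-C^\top C)^{1/2}$ has the required form. The lower half of the look yields $A^2$ in the same way. This construction uses $X$ only through the look.

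\item[(c)] With a fresh standard Gaussian matrix $Z^0$, put
\begin{gather*}
\Theta_k=\sqrt3\,\eps\,(U-\bar U)H(V-\bar V)^\top,\qquad A^0=\Theta_k+Z^0,\\
A_k=(A^0+A^1+A^2)/\sqrt3-\eps\,\bar UH\bar V^\top .
\end{gather*}
Then $A_k=\eps UHV^\top+(Z^0+Z^1+Z^2)/\sqrt3$, so $A_k$ has the correct law. Draw $s_k$ from $f_k(\cdot\mid s_{k-1},A_k)$. The matrices $A^0$ and $A_k$ are not appended.

Given the transcript so far, $A_k$ is a function of $A^0$. For each state $s'$ define
\[
F_{s'}(A^0)=f_k(s'\mid s_{k-1},A_k)\cdot\mathbf 1\big[A^0\in\mG\text{ and }(s_{k-1},A_k,s')\text{ is not heavy}\big].
\]
This function is at most $e^b\bar w_k(s'\mid s_{k-1})$. Unless that bound is zero, divide by it, apply Lemma~\ref{lem:linear} with $L=2b$, and multiply back. The result is a decomposition $F_{s'}=r_{s'}+\sum_jg_{s',j}$ with $\sum_{s'}\int r_{s'}\,d\gamma_0\le e^{-b}$.

Now append a symbol $\nu_k$. It equals $(s_k,j)$ with probability $g_{s_k,j}(A^0)/f_k(s_k\mid s_{k-1},A_k)$, and it equals $\bot$ with the remaining probability. If $\nu_k=\bot$, halt.

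\item[(d)] Append a second look of strength $\delta_k$.
\end{enumerate}

Given $X$ and the transcript just before $\nu_k$, a symbol $\nu\ne\bot$ has probability $\int g_\nu\,d\gamma_{\Theta_k}$. Let $\xi_k$ be the matrix that Lemma~\ref{lem:linear} attaches to $g_{\nu_k}$, with $\xi_k=0$ if $\nu_k=\bot$. If part (c) is not reached in epoch $k$, set $\Theta_k=\xi_k=0$. The rows of $U-\bar U$ and $V-\bar V$ have norm at most $2\sqrt q$. In all cases, therefore,
\begin{equation}\label{eq:norms}
\|\Theta_k\|_F^2\le48\lambda^2q^2d\le d,\qquad \|\xi_k\|\le4\sqrt d,\qquad \|\xi_k\|_F\le4d\,p^{-59}.
\end{equation}

\paragraph{Step 3: the symbols carry little information.}
Let $P$ be the law of $(X,\omega_K)$. Define a second law $Q$ by changing only the way in which the symbols are drawn. Under $Q$, a symbol $\nu\neq\bot$ has conditional probability $\frac12\int g_\nu\,d\gamma_0$, and $\bot$ has the remaining probability, which is at least $\frac12$. All functions of the transcript, including $\bar X_k$, keep the definitions they have under $P$. By the chain rule and Lemma~\ref{lem:linear},
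\begin{equation}\label{eq:J}
J:=\KL(P\,\|\,Q)\ \le\ \sum_{k=1}^K\E\Big[\log2+\frac\eta2\|\Theta_k\|_F^2+\ip{\Theta_k}{\xi_k}\Big].
\end{equation}
Here and below, expectations are under $P$. By \eqref{eq:params} and \eqref{eq:norms}, the first two terms add up to $O(d\,p^{-12})$ over all epochs.

For the third term, let $\bar U',\bar V'$ be the halves of $\bar X_k$. Write $U-\bar U=(U-\bar U')+(\bar U'-\bar U)$, and likewise for $V$. The matrix $\xi_k$ is determined by $\omega_k$, so the two mixed products have mean zero. This leaves
\begin{equation}\label{eq:split}
\frac{\E\ip{\Theta_k}{\xi_k}}{\sqrt3\,\eps}
=\E\ip{(\bar U'-\bar U)H(\bar V'-\bar V)^\top}{\xi_k}+\E\ip{(U-\bar U')H(V-\bar V')^\top}{\xi_k}.
\end{equation}

The first inner product is at most $\frac12\|\xi_k\|\,\|\bar X_k-\bar X_{k-1}\|_F^2$. The sequence $\bar X_k$ is a martingale, so
\[
\sum_k\E\|\bar X_k-\bar X_{k-1}\|_F^2\le\E\|X\|_F^2\le2dq .
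\]
These terms therefore contribute at most $4\sqrt3\,\lambda dq=O(d\,p^{-12})$ to \eqref{eq:J} in total.

For the second inner product we use the look in part (d), following \citet{EM}. Condition on the transcript up to and including $\nu_k$. We may assume that $\xi_k\ne0$, so that the look does take place. Take a singular value decomposition $\xi_k=\sum_l\varsigma_l\,a_lc_l^\top$. The inner product is at most
\[
\frac12\sum_l\varsigma_l\Big(\|a_l^\top(U-\bar U')\|^2+\|c_l^\top(V-\bar V')\|^2\Big).
\]
The look, divided by $\sqrt{\delta_k}$, estimates $a_l^\top U$ and $c_l^\top V$ with mean squared error $q/\delta_k$ each. The posterior mean does at least as well. The second expectation in \eqref{eq:split} is thus at most
\[
\frac{q}{\delta_k}\,\E\|\xi_k\|_\star\ \le\ \frac{q\sqrt d}{\delta_k}\cdot4d\,p^{-59}.
\]
Since $\delta_k\ge48\lambda^2\rho_0$, these terms contribute at most $Kq\,d\,p^{-59}/(\lambda\rho_0)\le d\,p^{-12}$ to \eqref{eq:J}. We have shown that
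\begin{equation}\label{eq:Jsmall}
J=O(d\,p^{-12}).
\end{equation}

\paragraph{Step 4: halting is rare.}
The symbol $\bot$ has three causes: a heavy transition, the event $A^0\notin\mG$, and the remainder $r=\sum_{s'}r_{s'}$. The first is bounded in \eqref{eq:heavy}. The second requires $\|Z^0\|>3\sqrt d$, which has probability at most $e^{-d/2}$ \citep[Theorem II.13]{DSz}. For the third, we use $0\le r\le1$ and the Cauchy--Schwarz inequality:
\[
\int r\,d\gamma_{\Theta_k}\le\Big(\int r\,d\gamma_0\Big)^{1/2}e^{\|\Theta_k\|_F^2/2}\le e^{(d-b)/2}\le e^{-d/2}.
\]
So the probability that $\bot$ ever occurs is $O(p^{-7})$.

Next consider halting in part (a). We may generate the looks of all epochs at the outset, whether or not they are later appended. Let $\widehat X_k$ be the posterior mean of $X$ given only the looks up to the end of epoch $k$. These have total strength $\rho_k$. By Lemma~\ref{lem:look} and a union bound, $\|\widehat X_k\|\le3\sqrt{\rho_kd}$ for all $k<K$, except with probability $Kq^2/(\rho_0^2d)\le p^{-5}$. Outside this exception, a halt in part (a) of epoch $k+1$ implies
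\begin{equation}\label{eq:far}
\|\bar X_k-\widehat X_k\|_F^2>\rho_0d .
\end{equation}

Let $\mu$ and $\pi$ be the conditional laws of $X$ given the final transcript under $P$ and under $Q$. The chain rule gives $\E\,\KL(\mu\|\pi)\le J$. Under $Q$, the only factors in the likelihood of a transcript that depend on $X$ are those of its looks. Hence $\pi$ is a product measure over the rows. If the transcript halts in part (a) of epoch $k+1$, then $\mu$ has mean $\bar X_k$ and $\pi$ has mean $\widehat X_k$. Pinsker's inequality for the row marginals $\mu_i,\pi_i$ gives
\[
\|\bar X_k-\widehat X_k\|_F^2\le2q\sum_{i=1}^{2d}\KL(\mu_i\|\pi_i)\le2q\,\KL(\mu\|\pi),
\]
where the last step uses that $\pi$ is a product. A halt satisfying \eqref{eq:far}, in any epoch, thus forces $\KL(\mu\|\pi)>\rho_0d/(2q)$. This has probability at most $2qJ/(\rho_0d)=O(p^{-5})$. Altogether, $\Pr[\text{halt}]=O(p^{-5})$.

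\paragraph{Step 5: conclusion.}
Let $Q'$ be obtained from $Q$ by replacing every look with pure noise. Under $Q'$ the transcript is independent of $X$. A look of strength $\delta$ adds at most $\frac\delta2\|X\|_F^2\le\delta dq$ to the divergence, so
\[
I(X;\omega_K)\le\KL(P\,\|\,Q')\le J+\rho_Kdq=O(d\,p^{-4}).
\]
The transcript shows whether it has halted, and if it has not, it determines all the states. Therefore
\[
I(X;s_1,\dots,s_K)\le I(X;\omega_K)+\Pr[\text{halt}]\cdot2d\log q=O(d\,p^{-4}).\qedhere
\]
\end{proof}

\subsection{From estimation to prediction}

Let $p=\lfloor\Lambda^{1/200}\rfloor$, so that $p\ge q$, and take $\lambda$ and $K$ from \eqref{eq:params}. Define
\[
d=\min\Big\{n,\Big\lfloor\frac{T}{Kn}\Big\rfloor\Big\},\qquad m=\Big\lfloor\frac nd\Big\rfloor,\qquad R=\Big\lfloor\frac{T}{Knd}\Big\rfloor,\qquad T'=Kmd^2R .
\]
We have $T/n\ge\Lambda\ge p^{200}$, and hence $nd\ge\min\{T,n^2\}/(2K)$. It follows that
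\begin{equation}\label{eq:sizes}
d\ge p^{140},\qquad S\le 2Knd/\Lambda,\qquad n/2\le md\le n,\qquad T/4\le T'\le T .
\end{equation}
Put $\eps=\lambda/\sqrt d$ as before, and $\eps'=\eps/\sqrt R$. By the singular value decomposition, there is an orthogonal matrix $H$ with $\ip{\Pi M\Pi}{H}=\|\Pi M\Pi\|_\star$.

The hard sequence is drawn as follows. Give each row $i$ and each column $j$ independent uniform types $\sigma(i),\sigma'(j)\in[q]$. Define
\[
\kappa_{ij}=\phi_{\sigma(i)}^\top H\phi_{\sigma'(j)},\qquad W^\star(i,j)=M(\sigma(i),\sigma'(j)).
\]
Then $W^\star\in\mW$, and
\begin{equation}\label{eq:kappa}
|\kappa_{ij}|\le q,\qquad\E\kappa_{ij}=0,\qquad\E\big[\kappa_{ij}W^\star(i,j)\big]=\tfrac1q\ip{M}{\Pi H\Pi}=\alpha(M).
\end{equation}

Form $m$ disjoint \emph{groups}, each with $d$ rows and $d$ columns. A position is \emph{active} if its row and column lie in the same group. The first $T'$ rounds consist of $K$ epochs, and each epoch visits every active position $R$ times in a fixed order. The label of a visit to $(i,j)$ is the sign of a \emph{score} $\eps'\kappa_{ij}+z$, where $z$ is a fresh standard Gaussian. The last $T-T'$ rounds use an arbitrary fixed position and independent uniform labels.

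\subsubsection{Proof of Theorem~\ref{thm:main}}

It suffices to bound the expected regret on this random sequence for each value of the learner's random string. We may therefore assume that the learner is deterministic. Let $s_k$ be its state after epoch $k$. Let $X_g\in\R^{2d\times q}$ encode the types in group $g$, and put $\mathbf X=(X_1,\dots,X_m)$.

\paragraph{The states know little about the types.}
We use the direct-sum method of information complexity \citep{BJKS}. For each position in group $g$, add its $R$ scores in epoch $k$ and divide by $\sqrt R$. The resulting $d\times d$ matrix $A_{k,g}$ is distributed as in Section~\ref{sec:est}, with hidden matrix $X_g$. Given $A_{k,g}$, the law of the individual scores does not depend on $X_g$.

Fix $g$ and the types $\mathbf X_{-g}$ of the other groups. The scores in the other groups are then fresh randomness in each epoch. So the learner is an algorithm in the sense of Section~\ref{sec:est}, with observations $A_{1,g},\dots,A_{K,g}$.

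Given $\mathbf X$ and $s_{k-1}$, the matrices $A_{k,1},\dots,A_{k,m}$ are independent. Hence
\[
\sum_{g=1}^mI(A_{k,g};s_k\mid s_{k-1},\mathbf X)\le I(A_{k,1},\dots,A_{k,m};s_k\mid s_{k-1},\mathbf X)\le S.
\]
By \eqref{eq:sizes}, the sum in the hypothesis of Theorem~\ref{thm:info}, averaged over $g$ and $\mathbf X_{-g}$, is at most
\[
KS/m\le4K^2d^2/\Lambda\le d^2p^{-145}.
\]
The hypothesis therefore holds for all but a $p^{-5}$ fraction of the pairs $(g,\mathbf X_{-g})$. For the exceptional pairs we use the trivial bound $2d\log q$. Since the $X_g$ are independent, for every $k$,
\begin{equation}\label{eq:stateinfo}
I(\mathbf X;s_k)\le\sum_{g=1}^mI(X_g;s_k\mid\mathbf X_{-g})=O(md\,p^{-4}).
\end{equation}

\paragraph{The learner gains little.}
Let $\mF_k$ consist of $s_{k-1}$ and all the labels of epoch $k$. Comparing the scores of the epoch with pure noise shows that the labels add at most $\frac12md^2\eps^2q^2=\frac12md\lambda^2q^2$ to the mutual information. With \eqref{eq:stateinfo}, this gives $I(\mathbf X;\mF_k)=O(md\,p^{-4})$.

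The active positions split into $d$ matchings of $md$ positions each. Along one matching the variables $\kappa_{ij}$ are independent, so their mutual informations with $\mF_k$ sum to at most $I(\mathbf X;\mF_k)$. The average of $I(\kappa_{ij};\mF_k)$ over all active positions is thus $O(p^{-4})$.

If round $t$ lies in epoch $k$, then $\hat y_t$ is a function of $\mF_k$. By \eqref{eq:kappa} and Pinsker's inequality,
\[
\E[\hat y_t\kappa_{i_tj_t}]\le\E\big|\E[\kappa_{i_tj_t}\mid\mF_k]\big|\le q\sqrt{2I(\kappa_{i_tj_t};\mF_k)} .
\]
Summing over the rounds and using concavity of the square root, we get
\begin{equation}\label{eq:learner}
\sum_{t\le T'}\E[\hat y_t\kappa_{i_tj_t}]\le O(T'/p).
\end{equation}

\paragraph{The regret.}
For a standard Gaussian $z$ and any real $x$, we have $|\E\,\mathrm{sign}(x+z)-\sqrt{2/\pi}\,x|\le|x|^3$. Also $(\eps')^2q^3\le1/p$. So for $t\le T'$, given the types and the earlier rounds, the mean of $y_t$ is within $\eps'/p$ of $\sqrt{2/\pi}\,\eps'\kappa_{i_tj_t}$. In later rounds it is zero. Comparing the learner with $W^\star$ and using \eqref{eq:kappa} and \eqref{eq:learner},
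\[
\E[\text{Regret}]\ \ge\ \frac12\sum_{t\le T'}\E\big[y_t(W^\star(i_t,j_t)-\hat y_t)\big]\ \ge\ \frac{\eps'T'}2\Big(\sqrt{2/\pi}\,\alpha(M)-O(1/p)\Big).
\]
Finally, \eqref{eq:params} and \eqref{eq:sizes} give
\[
\eps'T'=\sqrt{\lambda^2K\cdot md\cdot T'}=\Omega\big(\sqrt{nT\log p}\big).
\]
Since $\alpha(M)\ge1$ and $\log p=\Omega(\log\Lambda)$, the theorem follows once $\Lambda_0$ is large enough. \qed

\section{Pattern proofs}\label{sec:patterns}

Centering costs little. For $B\in[-1,1]^{q\times q}$, the difference $B-\Pi B\Pi$ equals $(I-\Pi)B+\Pi B(I-\Pi)$. Each of these two matrices has rank at most one and spectral norm at most $q$. Therefore
\begin{equation}\label{eq:center}
\alpha(B)\ge\|B\|_\star/q-2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cut} (max-cut)}

Let the type of a vertex be its side of the cut. The pattern is $M=\left(\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right)$. It satisfies $\Pi M\Pi=M$ and $\|M\|_\star=2$, so $\alpha(M)=1$. \qed

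\subsection{Proof of Lemma~\ref{lem:gamble} (gambling)}

Place a row team of type $a$ at the point $a$ of the real line, and a column team of type $a'$ at the point $a'+\frac12$. Order the teams from left to right, breaking ties arbitrarily. The row team comes first exactly when $a\le a'$. The class therefore contains the pattern $M=2B-\mathbf 1\mathbf 1^\top$, where $B$ is the $q\times q$ matrix with ones on and above the diagonal and zeros below it.

The singular values of $B$ are $1/\big(2\cos\frac{k\pi}{2q+1}\big)$ for $k\in[q]$, so $\|B\|_\star=\Theta(q\log q)$ \citep[Section 4.3]{HKS}. Since $\Pi\mathbf 1=0$, inequality \eqref{eq:center} gives $\alpha(M)=2\alpha(B)=\Omega(\log q)$. \qed

\subsection{Proof of Lemma~\ref{lem:latent} (latent types)}

We use the dual formula for the max-norm \citep{LSS}: there are nonnegative unit vectors $x,y\in\R^q$ with $\|M\|_{\max}=\|\mathrm{diag}(x)\,M\,\mathrm{diag}(y)\|_\star$.

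Since $\sum_a\lceil qx_a^2\rceil\le2q$, we can choose integers $k_a\ge qx_a^2$ that sum to $2q$. Choose integers $k'_a\ge qy_a^2$ in the same way. Let $M'$ be the $2q\times2q$ matrix in which row $a$ of $M$ appears $k_a$ times and column $a$ appears $k'_a$ times. Then $\mW_M$ contains the pattern $M'$.

The nonzero singular values of $M'$ are those of $\mathrm{diag}(\sqrt{k_a})\,M\,\mathrm{diag}(\sqrt{k'_a})$. Multiplication by a contraction does not increase the trace norm, so $\|M'\|_\star\ge q\|M\|_{\max}$. Inequality \eqref{eq:center}, with $2q$ in place of $q$, completes the proof. \qed

\section{Conclusions}

For cuts, orderings and latent types, the decomposition bound can be improved by more than a constant factor only by learners with $\min\{T,n^2\}/n^{o(1)}$ bits of memory. Each factor of the bound has a counterpart in the proof. The max-norm measures how much a comparator can earn from a signal of given spectral norm. The factor $\log n$ counts how many times a learner with small memory must double its knowledge before it can use that signal.

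The memory threshold is sharp up to a factor $n^{o(1)}$, and for regret $O(\sqrt{nT})$ in max-cut it is sharp up to a factor $O(\log(nT))$. Two questions remain. We have not shown that a learner with small memory can attain the decomposition bound on every fixed sequence, since the algorithm of \citet{HKS} stores a full matrix. Also, our argument does not give the corresponding logarithm for collaborative filtering with bounded trace norm, where the known hard instances lie on a thin submatrix that the learner can store.

\appendix

\section{The posterior mean after a weak look}\label{app:look}

\textbf{Lemma~\ref{lem:look} restated.} \emph{If $\widehat X$ is the posterior mean of $X$ given one look of strength $\rho\le1/(3q)$, then $\Pr[\|\widehat X\|>3\sqrt{\rho d}\,]\le q^2/(\rho^2d)$.}

\begin{proof}
The $2d$ rows of $\widehat X$ are independent copies of a vector $\hat x$ with $\|\hat x\|^2\le q$. We first bound its second moment.

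For one row $y$ of the look, the likelihood ratio of type $a$ against pure noise is
\[
L_a(y)=\exp\big(\sqrt\rho\,\ip{y}{\phi_a}-\rho(q-1)/2\big).
\]
Let $\bar L=\frac1q\sum_aL_a$, so that $\hat x=\frac1q\sum_aL_a\phi_a/\bar L$. Since $\sum_a\phi_a=0$, Jensen's inequality gives $\bar L\ge e^{-\rho q/2}$. We also have $\int L_aL_{a'}\,d\gamma_0=e^{\rho\ip{\phi_a}{\phi_{a'}}}$ and $\ip{\phi_a}{\phi_{a'}}=q\mathbf 1[a=a']-1$. Hence
\begin{align*}
\E\|\hat x\|^2=\int\frac{\|\frac1q\sum_aL_a\phi_a\|^2}{\bar L}\,d\gamma_0
&\le e^{\rho q/2}\cdot\frac{q-1}{q}\big(e^{\rho(q-1)}-e^{-\rho}\big)\\
&\le(q-1)\rho\,e^{3\rho q/2}\ \le\ 2(q-1)\rho .
\end{align*}

The matrix $\Sigma=\E\,\hat x\hat x^\top$ is invariant under permutations of the types and satisfies $\Sigma\mathbf 1=0$. It is therefore a multiple of $\Pi$, and the bound on its trace gives $\|\Sigma\|\le2\rho$. By independence of the rows,
\[
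\E\big\|\widehat X^\top\widehat X-2d\,\Sigma\big\|_F^2\le2d\,\E\|\hat x\|^4\le2dq^2 .
\]
If $\|\widehat X\|^2>9\rho d$, then $\|\widehat X^\top\widehat X-2d\,\Sigma\|_F>5\rho d$. By Markov's inequality, this has probability at most $2q^2/(25\rho^2d)$.
\end{proof}

\end{document}
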